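# One Unlabeled Image Identifies the Dictionary Atoms of a Wide CNN with Generic Shared Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

We study domain shifts that change the dictionary atoms of a deep convolutional generator and leave its decomposition coefficients fixed. We prove that if the coefficients are known and generic and the network is wide, then one noiseless unlabeled image determines both the atoms of every layer and its own latent representation. The shift may be arbitrarily large, and no prior on the latent is used. For an $n\times n$ image with $m$ channels, $c$ latent channels and $p$ atom parameters, uniqueness holds when $(m-c)n^2>p$ and generically fails when $(m-c)n^2<p$.

The generator has stride one, periodic boundaries, shared $1\times1$ input and output layers, and at least three atom layers. Its atoms must be non-degenerate and nearby latent pixels distinct. For nonlinear Lipschitz analytic activations, the result holds for almost all coefficients at a width bounded independently of $n$. For ReLU, it holds for Gaussian coefficients with probability tending to one as the width grows. At widths that also grow with the image, the same argument classifies the shifts that atoms can remove exactly from pooled CNN features. The results concern uniqueness and give no efficient algorithm.

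## 1 Introduction

A network trained on one visual domain often has to serve another for which no labels exist. The usual remedy is to seek a representation that is common to both. Without labels, however, it is hard to know whether the representation found for the new domain means what it meant for the old one.

One line of work matches feature distributions across domains [4]. Matching does not guarantee correct predictions, and it can force errors when class proportions change [5]. Another line gives each domain its own parameters. Wang, Cheng, Sapiro and Qiu [1] proposed a very economical version: each filter is a combination of a few domain-specific spatial atoms, with coefficients shared by all domains.

The premise of that design is that shared coefficients preserve meaning. The theorem in [1] supports it only in part. If a generator's filters undergo small, known deformations, corresponding atoms align the features up to an error proportional to the deformation. It does not say whether unlabeled data determine the right atoms. The question posed in [1], of how many shifts atoms can correct, is also left without a characterization.

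We answer both questions, for exact fits, in wide networks with generic coefficients. Under the model of Section 2 and assumptions (A1)–(A3), our contributions are these:

- **Identification from one image.** Given the shared coefficients, any atoms and latent that reproduce a generated image are the true ones. This needs no labels, pairs, latent prior or bound on the shift.
- **A sharp threshold.** It suffices that the image has one more scalar entry than there are unknowns. With fewer entries than unknowns, uniqueness generically fails.
- **A classification of correctable shifts.** In a feature CNN, atoms can make pooled features agree if and only if the first-layer atom responses can be made to agree up to a symmetry of the pixel grid.

Thus, in this regime, the direction in which atoms are used matters. Adapting a feature extractor removes few shifts exactly, while fitting the generator removes every non-degenerate change of its atoms.

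## 2 Atom-decomposed Generators for Label-free Adaptation

Images live on the periodic grid $\mathbb T=(\mathbb Z/n\mathbb Z)^2$. Filters have side $\ell\ge2$, and $n\ge2\ell$. Put $d=\ell-1$, $\Lambda=\{0,\dots,d\}^2$ and $j\Lambda=\{0,\dots,jd\}^2$. A filter is extended by zero outside $\Lambda$ and acts on each channel by
$$(\psi*y)(u)=\sum_{v\in\Lambda}\psi(v)\,y(u-v).$$

### 2.1 Branching with Free Filters

Suppose first that a new domain may change all the filters of one layer. If the layer's input vectors at the different pixels are linearly independent, they remain so after any small change of the latent. A $1\times1$ filter can then send them to the original pre-activations. In that situation every nearby latent explains the image equally well.

### 2.2 Branching with Atoms

Let $h:\mathbb T\to\mathbb R^c$ be the latent. Layers $l=1,\dots,L$ each have $K$ atoms $\psi_{l,k}:\Lambda\to\mathbb R$. The network of width $C$ is
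$$
\begin{aligned}
U_0(u)&=(1,h(u)),\\
U_l(u)&=\big(1,(\psi_{l,1}*y_{l-1})(u),\dots,(\psi_{l,K}*y_{l-1})(u)\big),&&1\le l\le L,\\
y_l(u)&=\sigma(A_lU_l(u))\in\mathbb R^C,&&0\le l\le L.
\end{aligned}
$$
The first column of $A_l$ holds the biases and the others hold the decomposition coefficients. The generated image is
$$G_a(\psi,h)(u)=B\,y_L(u)\in\mathbb R^m,\qquad a=(A_0,\dots,A_L,B).$$
This is a discrete multichannel version of the generator in [1], with shared $1\times1$ input and output layers added. The coefficients $a$ are common to all domains. A domain is specified by the $p=LK\ell^2$ entries of $\psi$.

Given $a$ and one image $X=G_a(\psi,h)$, we adapt by solving
$$G_a(\psi',h')=X \tag{1}$$
for $\psi'$ and $h'$, with no constraint on either.

**Equations and unknowns.** Fix $r$ with $\ell\le r\le n$. A *crop* $\Omega$ is a translate of $\{0,\dots,r-1\}^2$ in $\mathbb T$. Its receptive field in layer $l$ is $\Omega_l=\Omega-(L-l)\Lambda$. Put
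$$N=|\Omega_0|=\min(n,r+Ld)^2.$$
A crop supplies more equations than unknowns when
$$mr^2>cN+p. \tag{2}$$
Some $r$ satisfies (2) if and only if $(m-c)n^2>p$, since $N\ge r^2$ and we may take $r=n$. In that case any $r\ge5cLd$ with $r^2>2p$ also satisfies (2), because then $cN\le(c+\frac12)r^2$. So the smallest valid $r$ has $N=O(c^2L^2\ell^2+p)$, whatever the resolution.

## 3 Provable Identification with Shared Coefficients

All proofs are in the appendix. We assume the following about the activation and the true pair $(\psi,h)$.

- **(A1)** The activation $\sigma$ is Lipschitz and not affine. It has finitely many breakpoints, possibly none, and on each closed piece it agrees with a function analytic on a neighborhood of that piece.
- **(A2)** $L\ge3$ and $K\ge3$. In each layer:
  - (i) the *taps* $\psi_l(v)=(\psi_{l,k}(v))_k\in\mathbb R^K$, $v\in\Lambda$, are nonzero and pairwise non-parallel;
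  - (ii) if $f:\mathbb Z^2\to\mathbb R$ has $\psi_{l,k}*f=0$ on $-2\Lambda$ for all $k$, then $f=0$ on $-3\Lambda$.
- **(A3)** For every crop, the vectors $h(u)$, $u\in\Omega_0$, are distinct.

ReLU, leaky ReLU, ELU, GELU, SiLU, softplus and tanh satisfy (A1). For $L,K\ge3$, almost all atoms satisfy (A2), by Lemma 6. Almost all latents satisfy (A3).

**The role of width.** Let $g_l(u)=\sigma'(A_lU_l(u))\in\mathbb R^C$ be the *gates* of the true network, and put
$$R=p+(c+2)N.$$
Call $a$ *rich* if no true pre-activation is at a breakpoint and, for every layer and crop, the vectors $g_l(u)$, $u\in\Omega_l$, remain linearly independent after any $R$ channels are deleted. This condition involves only the true network.

By *Gaussian coefficients* we mean independent centered normal entries, of variance $1$ in $A_0$, $B$ and the biases, and of variance $1/C$ elsewhere.

**Proposition 1.** *Assume (A1)–(A3).*

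1. *If $\sigma$ is analytic and $C\ge p+(c+3)N$, then Lebesgue-almost every $a$ is rich.*
2. *Gaussian coefficients are rich with probability tending to one as $C\to\infty$, all else being fixed.*
3. *Let $\sigma$ be ReLU or leaky ReLU, let the coefficients be Gaussian, and let $0<\delta\le1$. Let $E_\delta$ be the event that, in every layer and crop, the pre-activations at distinct pixels of $\Omega_l$ have squared correlation at most $1-\delta^2$, conditionally on the earlier layers. If $C\ge32N^2(R+1)/\delta$, then*
$$\Pr(E_\delta\text{ holds and }a\text{ is not rich})\le(L+1)n^2e^{-\delta C/(128N)}.$$

**Identification from one image.**

**Theorem 1.** *Fix $(\psi,h)$, and assume (A1)–(A3) and (2). For almost every rich $a$,*
$$G_a(\psi',h')=G_a(\psi,h)\quad\Longrightarrow\quad\psi'=\psi\ \text{ and }\ h'=h.$$
*In particular, this holds for almost every $a$ if $\sigma$ is analytic and $C\ge p+(c+3)N$. For every activation in (A1), it holds for Gaussian coefficients with probability tending to one as $C\to\infty$.*

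*Conversely, if $(m-c)n^2<p$, then for every $C$ and $a$, and almost every $(\psi,h)$, equation (1) has infinitely many solutions.*

The exceptional null set of coefficients depends on $(\psi,h)$. To apply the theorem to data, give each domain any distribution of atoms, latents and labels that is independent of $a$ and satisfies (A2) and (A3) almost surely. In the analytic case, Fubini's theorem shows that for almost every $a$, solving (1) returns the true latent almost surely. Any predictor then performs exactly as it would on the true target latents. Feature distributions are never forced to match, so class proportions may differ freely.

Uniqueness also gives qualitative stability. On any closed ball containing $(\psi,h)$, the parameter error and the image residual are continuous subanalytic functions with the same zero set. The Łojasiewicz inequality [21, Theorem 6.4] therefore gives $\kappa,\nu>0$ such that, on that ball,
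$$\|(\psi',h')-(\psi,h)\|\le\kappa\,\|G_a(\psi',h')-G_a(\psi,h)\|^\nu.$$
We do not estimate these constants.

**Shifts that a feature network can correct.** Replace the output layer by average pooling:
$$F_a(\psi,h)=n^{-2}\sum_{u\in\mathbb T}y_L(u).$$
A *grid symmetry* is a map $u\mapsto Hu+t$ of $\mathbb T$, where $H$ is one of the eight $2\times2$ signed permutation matrices.

**Theorem 2.** *Fix $(\psi,h)$, take $r=n$, and assume (A1)–(A3). For almost every rich $a$, the following holds for all $h'$: there are atoms $\psi'$ with $F_a(\psi',h')=F_a(\psi,h)$ if and only if $h'=h\circ\pi$ for a grid symmetry $\pi$.*

To obtain a feature CNN with atoms in every layer, take $h=(\psi_{0,k}*X)_k$ for a source image $X$. Theorem 2 says that a target image $X'$ can be given the same pooled feature exactly when
$$\psi'_{0,k}*X'=(\psi_{0,k}*X)\circ\pi\qquad\text{for all }k,$$
for some first-layer atoms $\psi'_{0,k}$ and some grid symmetry $\pi$. The deeper atoms contribute only rotations and reflections. This does not restrict approximate correction, or coefficients specially chosen for a given shift.

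## 4 A Worked Example

Take $L=13$, $K=6$ and $\ell=3$. Then $p=702$, the per-domain budget that [1] reports for VGG-16. Consider RGB images with one latent channel and an analytic activation.

| Image size | Conclusion |
|---|---|
| $18\times18$ | Generically not identifiable, at any width |
| $19\times19$ | Generically identifiable for $C\ge2{,}146$ |
| $n\times n$, any $n\ge19$ | Generically identifiable for $C\ge19{,}746$ |

The last row uses $r=\min(n,43)$, so that $N\le69^2$. The image size is optimal. The widths are only sufficient, and they exceed those of VGG-16.

## 5 Related Work

Filter decomposition over a small dictionary appears in [2]. It is used for domain shifts in [1] and for fine-tuning large models in [3].

The closest identifiability results for adaptation start from whole distributions. Kong et al. [6] use conditionally independent latents and several sufficiently different domains. Shrestha et al. [7] combine distribution matching with Jacobian sparsity and one paired sample. Kivva et al. [8] and Wu [9] identify generators under Gaussian mixture priors. Theorem 1 assumes known shared coefficients, which these works do not, and in return needs one unpaired image and no prior.

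Network weights can be identified from the input–output map [10, 11, 12], and a latent can be recovered from an expansive generator whose weights are all known [13]. In (1), both the input and the spatial filters are unknown. The classical analogue is multichannel blind deconvolution [14], which treats one linear layer.

Several ideas in the proofs have precedents. The principle that one extra generic measurement gives uniqueness underlies the finite witness theorem [15] and probabilistic embedding theorems [16]. Here all pixels use the same coefficients, so they are not independent measurements, and $\sigma$ need not be analytic. Lemma 2 adapts the standard uniqueness argument for three-way tensor decompositions (see [17]). Proposition 1 uses independence of ridge functions [18], the Gaussian limit of wide CNNs [22], and a gate-flipping argument familiar from [19].

## 6 Conclusion

In a wide generator with known generic coefficients and under (A1)–(A3), sharing the coefficients does preserve meaning. One image determines its domain and its latent as soon as it has more entries than there are unknowns. In a wide generic feature extractor, exact correction by atoms is limited to first-layer filtering and grid symmetries. We leave open the case $(m-c)n^2=p$, practical widths, learning the shared coefficients, and efficient solution of (1).

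## Appendix A. Matching Two Networks Layer by Layer

The pair $(\psi,h)$ is fixed throughout. We write $U'_l$ and $y'_l$ for the network with the same coefficients and a competing pair $(\psi',h')$. For Theorem 1, call a competitor *bad* if it differs from $(\psi,h)$ and gives the same image. For Theorem 2, call it bad if it gives the same pooled feature and $h'$ is not of the form $h\circ\pi$.

**Reduction to a smooth family.** Suppose that the rich coefficients admitting a bad competitor do not form a null set. The same is then true with $a,\psi',h'$ restricted to some large ball. On bounded intervals, $\sigma$ and $\sigma'$ are definable in the o-minimal structure $\mathbb R_{\rm an}$. We use three standard facts [20]:

- Definable sets are closed under Boolean operations and projections.
- A definable family of nonempty sets has a definable selection.
- Given finitely many definable sets and maps, there is a finite partition into connected cells, compatible with the sets, on which the maps are $C^1$. Each cell is open or has measure zero.

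We obtain a nonempty connected open set $\mathcal O$ of rich coefficients and a $C^1$ family $a\mapsto(\psi',h')$ of bad competitors. We may arrange that on $\mathcal O$:

- each pre-activation of either network stays in one open piece of $\sigma$ or at one breakpoint;
- every submatrix has constant rank, both in the $2n^2\times C$ matrices that stack $y_l$ and $y'_l$ and in the matrix $y_L-y'_L$.

All activations are then $C^1$ functions of $a$. Define the competing gates by $g'_l=\sigma'(A_lU'_l)$, with value $0$ at a breakpoint. The chain rule holds with these gates, since an activation at a breakpoint is constant on $\mathcal O$.

In Lemmas 1–3, fix any $a\in\mathcal O$ and any crop $\Omega$. The first lemma is where sharing enters: the competitor has too few parameters to follow perturbations of every channel.

**Lemma 1.** *For each $0\le l\le L$ there is a matrix $\Theta$, indexed by $\Omega_l\times\Omega_l$, with the following property. Whenever $\alpha,\alpha'\in\mathbb R^{\Omega_l}$ satisfy $\sum_u\alpha(u)y_l(u)=\sum_u\alpha'(u)y'_l(u)$, we have*
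$$\alpha(u)U_l(u)=\sum_v\Theta_{uv}\,\alpha'(v)U'_l(v)\qquad(u\in\Omega_l). \tag{A.1}$$

*Proof.* Let $\vartheta=(\psi',h'|_{\Omega_0})$, which has $D=p+cN$ coordinates. For each channel $j$ put
$$x_j=(y_{l,j}|_{\Omega_l},\,y'_{l,j}|_{\Omega_l})\in\mathbb R^{2|\Omega_l|}.$$
Let $E$ be the span of the $x_j$. Choose at most $2N$ *pivot* channels whose vectors form a basis of $E$. For a perturbation $\omega$ of row $j$ of $A_l$, define
$$\partial_j(\omega)=\Big(\big(g_{l,j}(u)\,\omega\cdot U_l(u)\big)_u,\ \big(g'_{l,j}(u)\,\omega\cdot U'_l(u)\big)_u\Big).$$

We claim that at most $D$ non-pivot channels admit an $\omega_j$ with $\partial_j(\omega_j)\notin E$. Suppose that $D+1$ do. Choose numbers $t_j$, not all zero, such that $\vartheta$ has zero derivative in the direction that perturbs each such row $j$ by $t_j\omega_j$. Write a dot for the derivative in this direction.

On $\Omega_l$, the vectors $U'_l$ are locally Lipschitz functions of $\vartheta$ and $A_0,\dots,A_{l-1}$. So $\dot U'_l=0$ there, and also $\dot U_l=0$. Hence $\dot x_j=t_j\partial_j(\omega_j)$ for the perturbed channels, and $\dot x_i=0$ for the pivots.

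By constant rank, near $a$ each $x_j$ is a combination of the pivot vectors with $C^1$ coefficients. Differentiating gives $\dot x_j\in E$. This is a contradiction for any $j$ with $t_j\ne0$, and the claim follows.

Thus, outside at most $2N+D=R$ channels, $\partial_j(\omega)\in E$ for all $\omega$. Call the remaining set of channels $J$. It does not depend on $\alpha,\alpha'$. Since $(\alpha,-\alpha')$ annihilates $E$,
$$\sum_v\alpha(v)g_{l,j}(v)U_l(v)=\sum_v\alpha'(v)g'_{l,j}(v)U'_l(v)\qquad(j\in J).$$
By richness, there are numbers $\mu_{uj}$ with $\sum_{j\in J}\mu_{uj}g_{l,j}(v)=\mathbf 1_{u=v}$. Multiplying by $\mu_{uj}$ and summing over $j$ gives (A.1), with $\Theta_{uv}=\sum_{j\in J}\mu_{uj}g'_{l,j}(v)$. ∎

Taking $\alpha'=0$ shows that the vectors $y_l(u)$, $u\in\Omega_l$, are linearly independent. By Lemma 4 below, so are the vectors $U_l(u)$, $u\in\Omega_l$, when $l\ge1$.

**Lemma 2.** *Let $Q\subseteq\Omega_l$. For $u\in Q$, let $\alpha(u)\ne0$ and $\alpha'(u)$ be vectors in a finite-dimensional real space, with*
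$$\sum_{u\in Q}\alpha(u)\otimes y_l(u)=\sum_{u\in Q}\alpha'(u)\otimes y'_l(u).$$

*(a) If $l\ge1$, there is a matrix $M$ with $U_l(u)=\sum_{v\in Q}M_{uv}U'_l(v)$ for $u\in Q$, such that $M_{uv}\ne0$ only when $\alpha(u)$ is a multiple of $\alpha'(v)$. If $\alpha(u)$ is parallel to no other $\alpha(\tilde u)$, then row $u$ of $M$ is a standard basis vector.*

*(b) Suppose that $l\ge1$ and the $\alpha(u)$ are pairwise non-parallel, or that $l=0$ and they are linearly independent. Then there is a permutation $\pi$ of $Q$ with $U'_l(\pi u)=U_l(u)$ and $\alpha'(\pi u)=\alpha(u)$.*

*Proof.* Extend $\alpha,\alpha'$ by zero and apply Lemma 1 to each coordinate. This gives
$$\alpha(u)\otimes U_l(u)=\sum_{v\in Q}\Theta_{uv}\,\alpha'(v)\otimes U'_l(v)\qquad(u\in Q). \tag{A.2}$$

(a) By (A.2), the $|Q|$ independent vectors $U_l(u)$ lie in the span of the $|Q|$ vectors $U'_l(v)$. So the latter are independent too, and the change of basis $M$ is invertible. Comparing coefficients in (A.2) gives
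$$M_{uv}\alpha(u)=\Theta_{uv}\alpha'(v).$$
Group the pixels into classes with parallel $\alpha(u)$. Rows of $M$ from different classes have disjoint supports. By invertibility, a class of size $k$ occupies at least $k$ columns, and hence exactly $k$. A singleton class therefore gives $U_l(u)=M_{uv}U'_l(v)$ for one $v$. The first coordinates show that $M_{uv}=1$.

(b) For $l\ge1$, part (a) shows that $M$ is a permutation matrix.

For $l=0$, reading the first coordinate of $U_0$ and $U'_0$ in (A.2) gives $\alpha(u)=\sum_v\Theta_{uv}\alpha'(v)$. So the $\alpha'(v)$ are independent, and each $u$ has some $v\in Q$ with $\Theta_{uv}\ne0$. Comparing coefficients of $\alpha'(v)$ in (A.2) gives $U_0(u)=U'_0(v)$ for such a $v$. By (A3), the resulting map $u\mapsto v$ is injective, so it is a permutation.

In both cases $y'_l(\pi u)=y_l(u)$, because $A_l$ is shared. Independence of the $y_l(u)$ then gives $\alpha'(\pi u)=\alpha(u)$. ∎

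**Lemma 3.** *Let $l\ge1$ and $\emptyset\ne S\subseteq\Omega_l$. Suppose that $U_l(s)=\sum_{v\in S}M_{sv}U'_l(v)$ for all $s\in S$. If $l=1$, suppose also that $S$ is a union of translates of $2\Lambda$. Then there is a permutation $\pi$ of $S-\Lambda$ with*
$$U'_{l-1}(\pi u)=U_{l-1}(u),\qquad\psi_l(s-u)=\sum_{v\in S}M_{sv}\,\psi'_l(v-\pi u) \tag{A.3}$$
*for $s\in S$ and $u\in S-\Lambda$. If row $s$ of $M$ is the basis vector $e_v$, then $\pi(s-\Lambda)=v-\Lambda$, and the taps of $\psi'_l$ are a rearrangement of those of $\psi_l$.*

*Proof.* For $u\in Q=S-\Lambda$ put
$$\alpha(u)=\big(\psi_l(s-u)\big)_{s\in S},\qquad\alpha'(u)=\Big(\sum_{v\in S}M_{sv}\psi'_l(v-u)\Big)_{s\in S}.$$
After the constant coordinate is dropped, the hypothesis is the relation of Lemma 2 in layer $l-1$.

For each $u\in Q$ there is an $s\in S$ with $s-u\in\Lambda$. Looking at component $s$ and using (A2)(i) shows that $\alpha(u)$ is nonzero and parallel to no other $\alpha(\tilde u)$.

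If $l=1$, a relation $\sum_uf(u)\alpha(u)=0$ says that $\psi_{1,k}*f=0$ on $S$ for all $k$, where $f$ is zero outside $Q$. Lift $f$ periodically and apply (A2)(ii) on each translate of $2\Lambda$ in $S$. This gives $f=0$ on $Q$, so the $\alpha(u)$ are independent.

Lemma 2(b) now gives (A.3). If row $s$ is $e_v$, then $\psi_l(s-u)=\psi'_l(v-\pi u)$. For $u\in s-\Lambda$ these are $\ell^2$ nonzero taps of $\psi'_l$ at distinct positions, so they fill $\Lambda$. ∎

**Descent.** Suppose that the hypothesis of Lemma 3 holds in layer $L$ on $S\subseteq\Omega$. Its conclusion supplies the hypothesis in the layer below, with $M$ a permutation matrix. Since $L\ge3$, the set $S-(L-1)\Lambda$ is a union of translates of $2\Lambda$, so we can continue down to layer $0$. Therefore:

- **(D1)** On $S-L\Lambda\supseteq S$, the values of $h'$ rearrange those of $h$.
- **(D2)** For $l<L$, the taps of $\psi'_l$ rearrange those of $\psi_l$.
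- **(D3)** The same holds for $l=L$ if some row of the initial matrix $M$ is a standard basis vector.

Each conclusion confines part of the competitor to a finite set that does not depend on $a$. If it holds throughout the connected set $\mathcal O$, that part is constant on $\mathcal O$.

**Proof of Theorem 1.** Take the family of bad competitors constructed above. Let $q$ be the number of entries of $\psi'$ that are non-constant on $\mathcal O$. Let $Z$ be the set of pixels at which $h'$ is non-constant.

For a crop $\Omega$, let $\Delta$ be the matrix with columns $y_L(u)-y'_L(u)$, $u\in\Omega$. Let $\rho(\Omega)$ be its rank and $\mathcal N\subseteq\mathbb R^\Omega$ its kernel. Let $S$ be the union of the supports of the vectors in $\mathcal N$. Both $\rho(\Omega)$ and $S$ are determined by ranks of submatrices, so they are constant on $\mathcal O$.

*Step 1: perturb the output layer.* We have $B\Delta=0$ on $\mathcal O$. Perturb $B$ alone, in a direction $\dot B$ along which $(\psi',h'|_{\Omega_0})$ has zero derivative. Then $\dot\Delta=0$, and so $\dot B\Delta=0$. Such directions form a subspace of codimension at most $q+c|Z\cap\Omega_0|$. The map $\dot B\mapsto\dot B\Delta$ has rank $m\rho(\Omega)$. Hence
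$$m\rho(\Omega)\le q+c\,|Z\cap\Omega_0|. \tag{A.4}$$

*Step 2: relations fix the latent.* If $S\ne\emptyset$, apply Lemma 2(a) in layer $L$ with $Q=S$. Take both $\alpha(u)$ and $\alpha'(u)$ to be evaluation at $u$, which is a nonzero element of the dual space $\mathcal N^*$. The required relation is the definition of $\mathcal N$.

The descent applies, and (D1) gives $Z\cap S=\emptyset$. Since $\dim\mathcal N\le|S|$,
$$|Z\cap\Omega|\le|\Omega|-|S|\le\rho(\Omega). \tag{A.5}$$
This also holds when $S$ is empty.

*Step 3: average over crops.* Let $\bar\rho$ be the mean of $\rho$ over all $n^2$ translations of the crop. The means of $|Z\cap\Omega|$ and $|Z\cap\Omega_0|$ are $|Z|r^2/n^2$ and $|Z|N/n^2$. So (A.4) and (A.5) give $m\bar\rho\le q+cN\bar\rho/r^2$. By (2),
$$\frac{\bar\rho}{r^2}\le\frac{q}{mr^2-cN}\le\frac{q}{p+1}. \tag{A.6}$$

*Step 4: apply (A.6) three times.* Since $q\le p$, some crop has $\rho<r^2$, and hence $S\ne\emptyset$. By (D2), only the atoms of layer $L$ can vary. Thus $q\le p/L$.

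Now (A.6) gives a crop with $\dim\mathcal N>r^2/2\ge|S|/2$. The evaluations $\alpha(u)$ span $\mathcal N^*$, so they form more than $|S|/2$ parallel classes. One class is a singleton. Lemma 2(a) and (D3) give $q=0$.

Finally, (A.6) gives $\bar\rho=0$. So $\mathcal N=\mathbb R^\Omega$ for every crop. The evaluations are then independent, and Lemma 2(a) forces $M=I$. Therefore $U'_L=U_L$ on all of $\mathbb T$.

*Step 5: remove the permutations.* Suppose that $U'_l=U_l$ on $\mathbb T$, with $l\ge1$. Given a pixel $u$, choose a crop containing $u+\Lambda$. Apply Lemma 3 with $S=\Omega_l$ and $M=I$.

The permutation $\pi$ preserves each window $s-\Lambda$ with $s\in S$. Taking $s=u$ and $s=u+(d,d)$, it preserves $u-\Lambda$ and $u+\Lambda$. These meet only at $u$, because $n>2d$. Hence $\pi u=u$ and $U'_{l-1}(u)=U_{l-1}(u)$.

This holds at every pixel. The vectors $U_{l-1}$ are distinct on $\Omega_{l-1}$, so $\pi$ is the identity, and (A.3) gives $\psi'_l=\psi_l$. By downward induction $(\psi',h')=(\psi,h)$, which contradicts badness. The two special cases follow from Proposition 1, since Gaussian coefficients have a density.

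*The converse.* Fix $a$. Up to a null set, any ball in $(\psi,h)$-space is a finite union of open cells on which $G_a$ is $C^1$ with constant rank. This rank is at most $mn^2<cn^2+p$. By the constant rank theorem, the fiber through each point of these cells has positive dimension. ∎

**Proof of Theorem 2.** Let $\pi u=Hu+t$ be a grid symmetry. Choose $t_H$ so that $v\mapsto Hv+t_H$ permutes $\Lambda$, and put $\psi'_l(v)=\psi_l(Hv+t_H)$. For any $y$,
$$\big(\psi'_{l,k}*(y\circ\pi)\big)(u)=(\psi_{l,k}*y)(\pi u+t_H).$$
By induction, if $h'=h\circ\pi$, then every $y'_l$ is $y_l$ composed with a grid symmetry whose linear part is $H$. The pooled features therefore agree.

For necessity, suppose that there is a family of bad competitors. Lemmas 1–3 used neither (2) nor equality of images. Apply Lemma 2(a) in layer $L$ with $Q=\mathbb T$ and $\alpha=\alpha'=1$, and then descend. We obtain permutations $\pi_1,\pi_0$ of $\mathbb T$ with
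$$h'(\pi_0u)=h(u),\qquad\psi'_1(\pi_1s-\pi_0u)=\psi_1(s-u).$$
The taps of $\psi'_1$ rearrange the distinct nonzero taps of $\psi_1$. So there is a single permutation $\tau$ of $\Lambda$ with
$$\pi_1s-\pi_0(s-v)=\tau v\qquad(s\in\mathbb T,\ v\in\Lambda).$$
It follows that $\pi_0(s)-\pi_0(s-e_i)$ does not depend on $s$, for $i=1,2$. Thus $\pi_0u=Hu+t$ for an automorphism $H$ of $\mathbb T$.

Since $\pi_0$ maps windows onto windows,
$$|\Lambda\cap(\Lambda+He_i)|=|\Lambda\cap(\Lambda+e_i)|=\ell(\ell-1).$$
As $n\ge2\ell$, a shift $(v_1,v_2)$ with $|v_1|,|v_2|\le n/2$ has overlap $(\ell-|v_1|)_+(\ell-|v_2|)_+$. Hence $He_i\in\{\pm e_1,\pm e_2\}$, and $H$ is a signed permutation. So $h'=h\circ\pi_0^{-1}$ for a grid symmetry $\pi_0$, which contradicts badness. ∎

## Appendix B. Richness and Non-degenerate Atoms

**Proof of Proposition 1.** Distinct vectors with first coordinate $1$ are non-parallel, so Lemma 5 below applies to them.

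(1) We show by induction that the $U_l(u)$ are distinct on every $\Omega_l$. For $l=0$ this is (A3). Given it in layer $l$, consider the matrices of gates and of activations on $\Omega_l$. Each of their minors of order $|\Omega_l|$ is an analytic function of $A_l$, and is not identically zero by Lemma 5. So all these minors are nonzero for almost every $A_l$.

As $C-R\ge N$, the gate condition holds in layer $l$. The activations are independent, so Lemma 4 continues the induction. Fubini's theorem finishes the proof.

(2) Fix a crop. Given the earlier layers, the channels of the pre-activations on $\Omega_l$ are independent $\mathcal N(0,\Gamma_l)$ vectors. The matrix $\Gamma_0$ is deterministic. Let $Y_l$ have rows $y_l(u)$, $u\in\Omega_l$, and let $\Psi_k$ be convolution by $\psi_{l+1,k}$ from $\Omega_l$ to $\Omega_{l+1}$. Then
$$\Gamma_{l+1}=\mathbf 1\mathbf 1^\top+\sum_k\Psi_k\,(C^{-1}Y_lY_l^\top)\,\Psi_k^\top.$$

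Suppose that $\Gamma_l\to\Gamma_l^\infty$ in probability, with a positive definite limit if $l\ge1$. Since $\sigma$ is Lipschitz, the conditional Chebyshev inequality gives, in probability,
$$C^{-1}Y_lY_l^\top\to\mathbb E\,\sigma(\zeta)\sigma(\zeta)^\top,\qquad\zeta\sim\mathcal N(0,\Gamma_l^\infty).$$
This limit is positive definite by Lemma 5, applied to the $U_0(u)$ if $l=0$ and to the rows of $(\Gamma_l^\infty)^{1/2}$ otherwise. The matrices $\Psi_k^\top$ have no common kernel, by the proof of Lemma 4. So $\Gamma_{l+1}$ converges to a positive definite limit as well.

Split the channels into disjoint groups of size $|\Omega_l|$. By Lemma 5, under the limiting law a group has an invertible gate matrix with some probability $2\gamma>0$. For $l=0$ this law is exact. For $l\ge1$ the probability is at least $\gamma$ once $\Gamma_l$ is near its limit, by continuity of non-degenerate Gaussian laws in total variation.

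With probability tending to one, there are therefore $R+1$ such groups, and one of them survives any deletion of $R$ channels. Breakpoints have probability zero. A union bound over layers and crops completes the proof.

(3) Fix a layer and a crop, and condition on earlier layers for which the correlation bound holds there. Let $g\in\mathbb R^{\Omega_l}$ be the gates of one channel. We claim that for every $\beta\ne0$,
$$\Pr(\beta\cdot g\ne0)\ge\gamma:=\delta/(16N).$$

Choose $u$ with $\beta_u\ne0$. Normalize the pre-activations $\zeta_v$ to unit variance, which does not change the gates. For $v\ne u$ write $\zeta_v=b_v\zeta_u+\xi_v$. Here $|b_v|\le1$, the vector $\xi$ is independent of $\zeta_u$, and $\operatorname{Var}\xi_v\ge\delta^2$.

Put $\epsilon=\delta/(2N)$. The event that $|\zeta_u|\le\epsilon$ and all $|\xi_v|>\epsilon$ has probability at least
$$(\epsilon/2)(1-N\epsilon/\delta)=2\gamma.$$
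Replacing $\zeta_u$ by $-\zeta_u$ preserves this event and the law. On the event, it changes gate $u$ and no other. So $\beta\cdot g\ne0$ on at least half of the event, which proves the claim.

Reveal the channels in order, building a basis of gate vectors and starting a new one whenever a basis is complete. Each channel extends the current basis with conditional probability at least $\gamma$. After $N(R+1)\le\gamma C/2$ successes there are $R+1$ disjoint bases. By the Chernoff bound, this fails with probability at most $e^{-\gamma C/8}$. Sum over layers and crops. ∎

**Lemma 4.** *Under (A2), if the $y_{l-1}(u)$, $u\in\Omega_{l-1}$, are linearly independent, then so are the $U_l(u)$, $u\in\Omega_l$.*

*Proof.* Let $\Psi_k$ be convolution by $\psi_{l,k}$ on all of $\mathbb T$. By (A2)(ii), these operators have no common kernel. They are normal, so $\ker\Psi_k^\top=\ker\Psi_k$, and their transposes have no common kernel either.

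Suppose that $\sum_u\beta(u)U_l(u)=0$ with $\beta$ supported in $\Omega_l$. Then each $\Psi_k^\top\beta$ is supported in $\Omega_{l-1}$ and is a linear relation among the $y_{l-1}(u)$. Hence every $\Psi_k^\top\beta$ vanishes, and $\beta=0$. ∎

**Lemma 5.** *Assume (A1), and let $\varphi$ be $\sigma$ or $\sigma'$. If $V_1,\dots,V_k$ are nonzero and pairwise non-parallel, then no nontrivial combination of the functions $\omega\mapsto\varphi(\omega\cdot V_i)$ vanishes almost everywhere. Consequently, $\det[\varphi(\omega_j\cdot V_i)]_{i,j\le k}\ne0$ on a set of positive measure.*

*Proof.* Suppose that a combination vanishes almost everywhere and that its first coefficient is nonzero. For each $i\ge2$, choose a direction orthogonal to $V_i$ whose inner product with $V_1$ is $1$. Differentiate once in each of these directions, in the sense of distributions. Only the first term survives, and we get $\varphi^{(k-1)}=0$. Then $\sigma$ is a polynomial, which is impossible for a Lipschitz function that is not affine.

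The determinant statement follows by induction on $k$, expanding along the column that contains $\omega_k$. ∎

**Lemma 6.** *If $K\ge3$, almost all atoms satisfy conditions (i) and (ii) of (A2).*

*Proof.* Condition (i) excludes a proper algebraic set. Condition (ii) says that a matrix depending linearly on the atoms has full column rank, so one example suffices.

Identify atoms with polynomials in $x,y$. By duality, (ii) says that every polynomial of degree at most $3d$ in each variable has the form $\sum_kf_k\psi_k$, with each $f_k$ of degree at most $2d$ in each variable. Take
$$\psi_1=1,\qquad\psi_2=x^dy^d,\qquad\psi_3=x^d+y^d.$$
The first two atoms produce $x^iy^j$ whenever $i,j\le2d$ or $i,j\ge d$. By symmetry, the remaining case is $i>2d$ and $j<d$. There
$$x^iy^j=x^{i-d}y^j\,\psi_3-x^{i-d}y^{j+d}\,\psi_1,$$
and both multipliers have the allowed degrees. ∎
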